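\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbI}{\mathbb I}
\newcommand{\calE}{\mathcal E}
\newcommand{\calV}{\mathcal V}
\newcommand{\calL}{\mathcal L}
\newcommand{\calG}{\mathcal G}
\newcommand{\calB}{\mathcal B}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sat}{sat}

\title{Online Switching Control without Replay:\\ A Dimension Threshold for Almost Every Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

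\begin{document}
\maketitle

\begin{abstract}
This paper examines how far the replayability assumption can be removed from online switching control. For a known plant with revealed costs, Nakamura, Ito, and Ishii obtain $O(\sqrt{T\log N})$ regret over $T$ steps against $N$ incrementally stabilizing controllers. They assume that each observed transition reveals what the disturbance would have done at every other state and input. We drop this assumption for $C^2$ plants with $n$ states and $r$ disturbance channels, and for Lipschitz candidates that all agree on at most countably many states. For almost every plant that the candidates stabilize, the minimax regret against an oblivious adversary is $\widetilde\Theta(T^{2/3})$ if $r>n$ and $\Theta(\sqrt T)$ if $r<n$. For $r=n$, we give open sets of plants with each rate. The $T^{2/3}$ lower bound uses nonconvex Lipschitz costs, and it holds even if they are announced in advance and the learner may apply arbitrary inputs. The square-root upper bound uses $O(\log T)$ initial random switches, after which every disturbance can be recovered with high probability. This recovery relies on an exact model: we show by example that additional noise of polynomially small size restores the exponent $2/3$.
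\end{abstract}

\section{Introduction}

We study the limits of online switching control, in which a learner runs a nonlinear plant for $T$ steps by choosing among $N$ given controllers. Disturbances and costs are adversarial, and the learner is compared with the best candidate in hindsight.

When only the incurred costs are observed, batching gives regret $\widetilde O(N^{1/3}T^{2/3})$ \citep{li,lin}. Faster rates have been obtained by simulating the candidates that were not chosen. \citet{xu} does this for linear systems with convex costs, where an additive disturbance is recovered by subtraction. \citet{nii} reach $O(\sqrt{T\log N})$ for known nonlinear plants and revealed nonconvex costs. They assume \emph{replayability}: one observed transition determines the effect of the same disturbance at all other states and inputs. This fails for plants as simple as
\begin{equation}\label{eq:scalar}
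x_{t+1}=(a+w_{t,1})x_t+u_t+w_{t,2},
\end{equation}
and it fails on open sets of plants even when there are fewer disturbance channels than states. To our knowledge, no rate better than that of batching was available without it, and no lower bound showed that it matters.

We show that, for almost every $C^2$ plant that the candidates stabilize, the outcome is governed by the state dimension $n$ and the disturbance dimension $r$. Suppose that the candidates all prescribe the same input on at most countably many states. Theorem~\ref{thm:main} and Section~\ref{sec:examples} then give the following.
\begin{itemize}
\item If $r>n$, the minimax regret is $\widetilde\Theta(T^{2/3})$. Knowing the model, knowing all costs in advance, and applying inputs other than the candidates' do not improve the exponent. System \eqref{eq:scalar} with two linear gains is an explicit example.
\item If $r<n$, replayability can be deleted from the theorem of \citet{nii}. The state bound is unchanged, and the regret is $O(\sqrt{T\log N}+\log T)$.
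\item If $r=n$, there are open sets of plants of both kinds.
\end{itemize}

The second statement may be unexpected. There are open sets of plants with $r<n$ in which, at every state, the adversary has a disturbance that the learner cannot identify. However, that disturbance must be aimed at the exact state. The adversary has $r$ degrees of freedom per step, while merging two trajectories takes $n$ equations. A few random switches therefore move the state to a point that an oblivious adversary cannot target for the rest of the horizon.

Our lower bound is a reduction from the two-armed bandit with switching costs of \citet{ddkp}. The obstruction that we identify is a counterpart, for plants, of the pair of actions that precludes square-root regret in the feedback graphs of \citet{graphs}. The work here lies in encoding the bandit in a \emph{given} plant whose state is observed exactly and can be steered. Unobserved adversarial dynamics are also known to cause difficulty for time-varying linear systems \citep{minasyan} and Markov decision processes \citep{mdp}.

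Our upper bound uses the algorithm of \citet{nii} as a subroutine. Comparing equations with unknowns under polynomial perturbations is standard in embedding and identifiability theory \citep{syc,sontag}. \citet{bgs} showed that the embedding dimension can be halved when only a random point must be recovered. In our problem the disturbances are not random: they are chosen with knowledge of the plant, and the only randomness comes from switching.

\textbf{Organization:} Section~\ref{sec:formulation} describes the model. Sections~\ref{sec:algorithm} and~\ref{sec:upper} construct and analyze the algorithm. Section~\ref{sec:lower} proves the lower bound and the threshold. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} lists what remains open.

\textbf{Notation:} Norms of vectors are Euclidean, $\bbI[\cdot]$ is an indicator, and $\TV$ is total variation distance, with values in $[0,1]$. The norm $\|\cdot\|_{C^2}$ is the supremum of a function and its first two derivatives over the whole space. A tilde on $O$ or $\Theta$ hides logarithms.

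\section{Problem Formulation}\label{sec:formulation}

The plant is
\[
x_{t+1}=f(x_t,u_t,w_t),\qquad x_t\in\bbR^n,\quad u_t\in\bbR^m,\quad w_t\in\bbR^r,
\]
where $f$ is $C^2$ and $r\ge1$. The candidates $\pi_1,\dots,\pi_N:\bbR^n\to\bbR^m$, with $N\ge2$, are $L_\pi$-Lipschitz. The learner knows $f$, $T$, and the constants below. At time $t$, a switching algorithm observes $x_t$ exactly, draws an index $I_t$, applies $u_t=\pi_{I_t}(x_t)$, and is then shown the cost function $c_t$. Its regret is
\[
R_T=\bbE\sum_{t=0}^{T-1}c_t(x_t,u_t)-\min_i\sum_{t=0}^{T-1}c_t(x_t^{(i)},u_t^{(i)}),
\]
where $(x_t^{(i)},u_t^{(i)})$ is the trajectory of $\pi_i$ from $x_0$ under the same disturbances. The next two assumptions collect Assumptions~1--4 of \citet{nii}, with $W$ and $L_{c2}$ taken positive.

\begin{assumption}[Adversary]\label{as:adv}
All disturbances and costs are fixed before play. They satisfy $\|w_t\|\le W$ and
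\begin{multline*}
|c_t(x,u)-c_t(x',u')|\\ \le\big[L_{c1}\{\max(\|x\|,\|x'\|)+\max(\|u\|,\|u'\|)\}+L_{c2}\big](\|x-x'\|+\|u-u'\|),
\end{multline*}
where $W,L_{c2}>0$ and $L_{c1}\ge0$.
\end{assumption}

\begin{assumption}[Stability]\label{as:stab}
There are $\kappa,\kappa_\delta\ge1$, $\rho,\rho_\delta\in(0,1)$, and $\beta\ge0$ such that any two trajectories under the same candidate and the same disturbances of norm at most $W$ satisfy
\[
\|x_t\|\le\kappa\rho^t\|x_0\|+\beta W,\qquad \|x_t-x_t'\|\le\kappa_\delta\rho_\delta^t\|x_0-x_0'\|.
\]
\end{assumption}

The \emph{minimax regret} $R_T^*$ is the infimum over switching algorithms of the supremum of $R_T$ over sequences satisfying Assumption~\ref{as:adv}. The plant, the candidates, and $x_0$ stay fixed as $T$ grows.

The replayability assumption, which we do not make, amounts to
\begin{equation}\label{eq:replay}
f(x,u,w)=f(x,u,w')\ \Longrightarrow\ f(\tilde x,\tilde u,w)=f(\tilde x,\tilde u,w')\quad\text{for all }\tilde x,\tilde u.
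\end{equation}
We require instead that switching changes the input at most states. Let $Z=\{x:\pi_1(x)=\dots=\pi_N(x)\}$.

\begin{assumption}[Agreement set]\label{as:Z}
For some integer $0\le d<n$, the set $Z$ is covered by countably many Lipschitz images of $\bbR^d$.
\end{assumption}

The case $d=0$ means that $Z$ is at most countable. For linear gains $K_i$ that are not all equal, $n-d$ can be taken to be the rank of the stacked differences $K_i-K_1$. The gains in the experiments of \citet{nii} have $d=0$.

We use the following form of prevalence \citep{hsy}. For $y=(x,u,w)$ and each multi-index $a$, put $\phi_a(y)=y^ae^{-\|y\|^2}$.

\begin{definition}[Almost every plant]\label{def:ae}
Fix the candidates. Given a $C^2$ plant $f_0$ and weights $\omega_a>0$ with $\sum_a\omega_a\|\phi_a\|_{C^2}<\infty$, let
\[
f_\theta=f_0+\sum_a\omega_a\theta_a\phi_a,
\]
where the $\theta_a$ are independent and uniform on $[-1,1]^n$. A statement holds for \emph{almost every plant} if, for all such $f_0$ and weights, it holds for $f_\theta$ with probability one.
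\end{definition}

The adversary chooses its sequences after the plant is drawn. The weights may be arbitrarily small. If each closed loop of $f_0$ is a contraction in some norm, uniformly in $\|w\|\le W$, then small weights preserve this property and hence Assumption~\ref{as:stab}.

Fix an integer $\tau>\log\kappa/\log(1/\rho)$. A switching sequence has \emph{dwell time $\tau$} if its switches are at least $\tau$ steps from one another and from the initial time. We call Algorithm~2 of \citet{nii} \emph{lazy Hedge}.

\begin{proposition}[\citealp{nii}]\label{prop:nii}
Let Assumptions~\ref{as:adv} and~\ref{as:stab} hold.
\begin{enumerate}
\item[(a)] Under any sequence with dwell time $\tau$,
\[
\|x_t\|\le X:=\kappa\|x_0\|+\Big(1+\frac{\kappa}{1-\kappa\rho^\tau}\Big)\beta W .
\]
\item[(b)] Lazy Hedge always has dwell time $\tau$. If it is given $w_t$ after each step and has learning rate $\eta$, then $R_T\le\eta^{-1}\log N+C_0\eta T$. Here $C_0$ depends only on the constants in the two assumptions, $\tau$, $L_\pi$, $\max_i\|\pi_i(0)\|$, and an upper bound on $\|x_0\|$.
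\end{enumerate}
\end{proposition}

Part (b) is stated there under replayability, which is used only to compute the states $x_t^{(i)}$. Knowledge of $w_t$ serves the same purpose.

\section{Algorithm Design}\label{sec:algorithm}

The algorithm first randomizes the state. It then solves for each disturbance and passes the solution to lazy Hedge.

\subsection{Counting Coincidences}

A \emph{transition} is a triple $(x,u,w)$ with $u\in\{\pi_1(x),\dots,\pi_N(x)\}$. We view it as an edge with tail $x$, head $f(x,u,w)$, and label $w$. For a set $E$ of transitions, let $V(E)$ be the set of its tails and heads, and let $\Lambda(E)$ be the set of its nonzero labels.

\begin{definition}[Sparse plant]
The plant is \emph{sparse} if every finite set $E$ of transitions satisfies
\begin{equation}\label{eq:sparse}
n|E|\le n|V(E)\setminus Z|+d|V(E)\cap Z|+r|\Lambda(E)|.
\end{equation}
\end{definition}

The left side counts equations and the right side counts unknowns. The next lemma is proved in Appendix~\ref{app:sparse}.

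\begin{lemma}\label{lem:sparse}
Under Assumption~\ref{as:Z}, almost every plant is sparse.
\end{lemma}

Since the plant is time invariant, the adversary could try to arrange one coincidence and reuse it many times. To rule this out, we attach times to the edges. For a finite set $\calE$ of pairs $(t,(x,u,w))$, each consisting of a time and a transition, let $\calV$ be the set of all the vertices $(t,x)$ and $(t+1,f(x,u,w))$. Let $\calV_Z$ consist of the vertices whose state is in $Z$, and let $\calL$ be the set of timed labels $(t,w)$.

\begin{lemma}[Counting with repetitions]\label{lem:timed}
If the plant is sparse, every such $\calE$ satisfies
\begin{equation}\label{eq:timed}
n(|\calE|-|\calV|)+(n-d)|\calV_Z|\le r|\calL|.
\end{equation}
\end{lemma}

\begin{proof}
Define the multiplicity of a transition, state, or label as the number of times at which it occurs in $\calE$, $\calV$, or $\calL$, respectively. Let $E_j$, $V_j$, and $\Lambda_j$ be the sets of transitions, states, and labels of multiplicity at least $j$. The tail and head of a member of $E_j$ lie in $V_j$, and its label lies in $\Lambda_j$. Hence \eqref{eq:sparse} gives
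\[
n|E_j|\le n|V_j\setminus Z|+d|V_j\cap Z|+r|\Lambda_j|.
\]
Summing over $j\ge1$ yields $n|\calE|\le n(|\calV|-|\calV_Z|)+d|\calV_Z|+r|\calL|$.
\end{proof}

\subsection{Exposed States}

A transition $(x,u,w)$ is \emph{ambiguous} if $f(x,u,w')=f(x,u,w)$ for some $w'\ne w$ with $\|w'\|\le W$. When it is not ambiguous, the learner can determine $w$ from the next state.

Fix $w_0,\dots,w_{T-1}$. Let $\calG$ be the finite directed graph of all timed transitions $(t,(x,u,w_t))$ that occur under some switching sequence from the root $(0,x_0)$. A vertex is \emph{exposed} if some path of $\calG$ starting there contains an ambiguous edge. Although $\calG$ can be exponentially large, few vertices are exposed. See Appendix~\ref{app:exposed} for the proof.

\begin{lemma}\label{lem:exposed}
If the plant is sparse and $r<n$, then at each time $1\le L\le T$ at most $2nT$ vertices are exposed.
\end{lemma}

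\subsection{Scrambling}

It remains to avoid the exposed vertices, which the learner does not know. The dwell time allows only one switch in $\tau$ steps, during which the adversary has $r\tau$ degrees of freedom. This may well exceed $n$, so we also randomize the times of the switches. Put
\[
\lambda=2n\tau,\qquad B=n+\lceil4n\log(2nT^2)\rceil,\qquad L=B\lambda .
\]

\begin{algo}[Scrambling followed by lazy Hedge]\label{alg}
Start with $\pi_1$, and stop whenever time $T$ is reached.
\begin{enumerate}
\item For $k=0,\dots,B-1$, draw $s_k$ independently and uniformly from $\{k\lambda+\tau,\dots,(k+1)\lambda-1\}$. At time $s_k$, if $x_{s_k}\notin Z$, toss a fair coin. On heads, switch to the first candidate whose input at $x_{s_k}$ differs from that of the current one. Make no other switches before time $L+\tau$.
\item At time $L+\tau$, start lazy Hedge from the current state with $\eta=\sqrt{\log N/T}$. In place of $w_t$, give it the lexicographically smallest $\widehat w_t$ with $\|\widehat w_t\|\le W$ and $f(x_t,u_t,\widehat w_t)=x_{t+1}$.
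\end{enumerate}
\end{algo}

The following proposition is proved in Appendix~\ref{app:scramble}.

\begin{proposition}[Recovery of the disturbances]\label{prop:scramble}
Suppose that the plant is sparse, $r<n-d$, and $L\le T$. For every fixed disturbance sequence and every $y\in\bbR^n$,
\[
\bbP[x_L=y]\le e^{-(B-n)/(4n)}.
\]
Consequently, with probability at least $1-1/T$, no transition at times $L,\dots,T-1$ is ambiguous, however the learner switches from time $L$ on.
\end{proposition}

\section{Regret Guarantee}\label{sec:upper}

We now recover the guarantee of \citet{nii} without \eqref{eq:replay}.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:adv}--\ref{as:Z} hold, the plant is sparse, and $r<n-d$. Then Algorithm~\ref{alg} satisfies $\|x_t\|\le X$ for all $t\le T$, and
\[
R_T\le C\big(\sqrt{T\log N}+n^2\log(2nT)\big),
\]
where $C$ depends only on the quantities listed in Proposition~\ref{prop:nii}(b).
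\end{theorem}

\begin{proof}
The whole switching sequence has dwell time $\tau$, so Proposition~\ref{prop:nii}(a) gives the state bound. The same bound holds for every $x_t^{(i)}$. By Assumption~\ref{as:adv}, any two values of $c_t$ on $\{(x,\pi_i(x)):\|x\|\le X,\ 1\le i\le N\}$ differ by at most a constant $D$.

Put $t_1=L+\tau=O(n^2\tau\log(2nT))$. The steps before $t_1$ contribute at most $Dt_1$ to the regret against any candidate. We may therefore assume $t_1<T$.

Consider an ideal learner that uses the same random draws but passes the true $w_t$ to lazy Hedge. It also satisfies the state bound. By Proposition~\ref{prop:scramble}, the two learners have the same trajectory with probability at least $1-1/T$. Their expected total costs thus differ by at most $D$.

Now condition on the first $t_1$ steps and apply Proposition~\ref{prop:nii}(b), with $X$ as the bound on the initial state. On the remaining steps, the ideal learner has regret at most $(1+C_0)\sqrt{T\log N}$ against the candidates restarted from $x_{t_1}$. The restarted trajectory of $\pi_i$ is within $2X\kappa_\delta\rho_\delta^{t-t_1}$ of $x_t^{(i)}$. Both trajectories are bounded, so their total costs differ by at most a constant. Adding these contributions proves the claim.
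\end{proof}

\section{Regret Lower Bound}\label{sec:lower}

In this section, a \emph{causal control law} may choose any $u_t\in\bbR^m$ from the states observed so far, the entire cost sequence, and private randomness. Switching algorithms are a special case.

Under Assumption~\ref{as:stab} and a constant disturbance $\bar w$ with $\|\bar w\|\le W$, some iterate of each closed loop is a contraction. Thus $\pi_i$ has a unique equilibrium $\bar x_i$. Write
\[
z_i=(\bar x_i,\pi_i(\bar x_i)),\qquad h_i(w)=f(z_i,w).
\]

\begin{definition}[Blind pair]\label{def:blind}
Two candidates, say $\pi_1$ and $\pi_2$, form a \emph{blind pair} if there are an open set $\Omega\subset\{\|w\|\le W\}$, a point $\bar w\in\Omega$, and disjoint compact neighborhoods $S_1,S_2$ of $\bar x_1,\bar x_2$ with the following properties.
\begin{enumerate}
\item[(B1)] $f(x,\pi_i(x),w)\in S_i$ for $i=1,2$, all $x\in S_i$, and all $w\in\Omega$.
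\item[(B2)] For $(i,j)=(1,2)$ and $(2,1)$, there are $w_j^0,w_j^1\in\Omega$ at which $Dh_i$ has rank $n$, such that
\[
h_i(w_j^0)=h_i(w_j^1),\qquad h_j(w_j^0)\ne h_j(w_j^1).
\]
\end{enumerate}
\end{definition}

Thus each of the two controllers is affected by a change of disturbance that the other cannot see.

\subsection{Reduction from Bandits with Switching Costs}

Put $\calB(M)=M^{2/3}/(100\log_2M)-1$. We use the two-armed case of Theorem~2 of \citet{ddkp}, averaged over the player's randomness.

\begin{proposition}[\citealp{ddkp}]\label{prop:ddkp}
Let $M\ge6$. Suppose that a randomized player pulls an arm $a_k\in\{1,2\}$ in round $k$ and observes only $\ell_k(a_k)$. Then there is a fixed table $\ell_1,\dots,\ell_M\in[0,1]^2$ for which
\[
\bbE\Big[\sum_{k=1}^M\ell_k(a_k)+\sum_{k=2}^M\bbI[a_k\ne a_{k-1}]\Big]\ge\min_i\sum_{k=1}^M\ell_k(i)+\calB(M).
\]
\end{proposition}

We encode a table in the disturbances as follows. Fix a period $H\ge2$ and let $M=\lfloor(T-2)/H\rfloor$. Fix also a nominal disturbance $\bar w$ and four disturbance distributions $\nu_j^b$, for $j\in\{1,2\}$ and $b\in\{0,1\}$. Set $w_t=\bar w$ except at the \emph{probe times} $H,2H,\dots,MH$, where we draw independently
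\begin{equation}\label{eq:encode}
w_{kH}\sim\nu(\ell_k):=\frac12\sum_{j=1}^2\big[(1-\ell_k(j))\,\nu_j^0+\ell_k(j)\,\nu_j^1\big].
\end{equation}
For $z=(x,u)$, let $P_j^b(z)$ be the law of $f(z,w)$ with $w\sim\nu_j^b$. Fix a measurable assignment $\iota(z)\in\{1,2\}$ of an arm to each $z$. The information available at $z$ about the other arm is measured by
\[
\chi(z)=\TV\big(P_j^0(z),P_j^1(z)\big),\qquad j=3-\iota(z).
\]
Finally, write $\zeta_k=(x_{kH},u_{kH})$ and $i_k=\iota(\zeta_k)$. The next two lemmas are proved in Appendix~\ref{app:reduction}.

\begin{lemma}[Simulation]\label{lem:sim}
Let $M\ge6$, and fix a cost sequence and a causal control law. There is a table for which
\begin{equation}\label{eq:sim}
\bbE\Big[\sum_{k=1}^M\ell_k(i_k)+\sum_{k=2}^M\bbI[i_k\ne i_{k-1}]+3\sum_{k=1}^M\chi(\zeta_k)\Big]\ge\min_i\sum_{k=1}^M\ell_k(i)+\calB(M).
\end{equation}
\end{lemma}

\begin{lemma}[Probe distributions]\label{lem:probe}
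For a blind pair, there are $\epsilon_1>0$ and distributions $\nu_j^b$ with compact supports in $\Omega$ such that, for $i\ne j$:
\begin{enumerate}
\item[(a)] the sets $h_j(\supp\nu_j^0)$ and $h_j(\supp\nu_j^1)$ are disjoint;
\item[(b)] $\TV(P_j^0(z),P_j^1(z))\le\|z-z_i\|/\epsilon_1$ for every $z$.
\end{enumerate}
\end{lemma}

The linear bound in (b) is what allows a Lipschitz cost to charge the learner for all the information it gains by leaving $z_i$.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as:stab} holds and there is a blind pair. There is $c>0$ such that, for each sufficiently large $T$, one fixed sequence of bounded costs satisfying Assumption~\ref{as:adv} has the following property. For every causal control law, some fixed disturbance sequence with $\|w_t\|\le W$ gives
\[
R_T\ge c\,\frac{T^{2/3}}{(\log T)^{5/3}}.
\]
\end{theorem}

\begin{proof}
All constants in this proof are independent of $T$. Take $H=\lceil\log T/\log(1/\rho_\delta)\rceil$ and the distributions of Lemma~\ref{lem:probe}. Let $\iota(z)$ be the index of the nearer of $z_1,z_2$, with ties resolved in favor of $1$.

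We first construct the costs. Let $\Gamma_i=\{(x,\pi_i(x)):x\in S_i\}$ and $\Delta=\dist(S_1,S_2)/3$. By (B1) and uniform continuity, there is $0<\epsilon\le\min\{\epsilon_1,\Delta\}$ such that
\begin{equation}\label{eq:nojump}
\dist(z,\Gamma_i)\le\epsilon,\ w\in\Omega\quad\Longrightarrow\quad\dist(f(z,w),S_i)\le\Delta .
\end{equation}
Hence the $\epsilon$-neighborhoods of $\Gamma_1$ and $\Gamma_2$ are disjoint, and no input can take the system from one to the other in one step. Define
\[
p(z)=\min\{1,\dist(z,\Gamma_1\cup\Gamma_2)/\epsilon\},\qquad
q(z)=\min\{1,\|z-z_{\iota(z)}\|/\epsilon\}.
\]
Lemma~\ref{lem:probe}(b) gives $\chi\le q$.

By Lemma~\ref{lem:probe}(a), there is a Lipschitz function $g_i$ equal to $2b$ on $h_i(\supp\nu_i^b)$ for $b=0,1$. Since $P_j^0(z_i)=P_j^1(z_i)$ for $j\ne i$, we have
\[
\bbE_{w\sim\nu(\ell)}\,g_i(h_i(w))=\ell(i)+\alpha_i,
\]
where $\alpha_i$ does not depend on $\ell\in[0,1]^2$. Let $g$ be a bounded Lipschitz function on $\bbR^n$ that equals $g_i-\alpha_i$ on $S_i$ for $i=1,2$. Because $h_i(\Omega)\subset S_i$, there is a constant $C_1$ such that
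\begin{equation}\label{eq:signal}
\big|\bbE_{w\sim\nu(\ell)}\,g(f(z,w))-\ell(\iota(z))\big|\le C_1q(z)\quad\text{for all $z$ and $\ell$.}
\end{equation}
Indeed, the left side vanishes at $z_1$ and $z_2$. The bound follows from Lipschitz continuity when $q(z)<1$, and from boundedness when $q(z)=1$. For $z=(x,u)$, set
\[
c_t(z)=p(z)+(C_1+5)\,q(z)\,\bbI[t\text{ is a probe time}]+g(x)\,\bbI[t-1\text{ is a probe time}].
\]
These functions are uniformly bounded and uniformly Lipschitz. Multiplying them by a fixed positive number makes them satisfy Assumption~\ref{as:adv} and only changes $c$, so we omit that factor.

We next bound the cost of $\pi_i$ for $i=1,2$. For large $T$, its state enters $S_i$ within a constant number of steps, before the first probe. It remains there by (B1), so its total $p$-cost is bounded. Each probe is preceded by $H-1$ steps with disturbance $\bar w$. At each probe, therefore, its state and input are within $O(\rho_\delta^H)=O(1/T)$ of $z_i$. By \eqref{eq:signal},
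\begin{equation}\label{eq:bench}
\bbE\sum_tc_t(x_t^{(i)},u_t^{(i)})\le\sum_k\ell_k(i)+C_2 .
\end{equation}

Now consider the learner. Suppose that $i_k\ne i_{k-1}$ and that both $q(\zeta_{k-1})$ and $q(\zeta_k)$ are less than one. Between the two probes, the trajectory passes from one $\epsilon$-neighborhood to the other. By \eqref{eq:nojump}, it lies outside both at some intermediate time, where $p=1$. It follows that
\[
\sum_{k=2}^M\bbI[i_k\ne i_{k-1}]\le\sum_tp(x_t,u_t)+2\sum_kq(\zeta_k).
\]
The disturbance $w_{kH}$ is independent of $\zeta_k$. Using \eqref{eq:signal}, we obtain
\[
\bbE\sum_tc_t(x_t,u_t)\ge\bbE\Big[\sum_k\ell_k(i_k)+\sum_{k\ge2}\bbI[i_k\ne i_{k-1}]+3\sum_kq(\zeta_k)\Big].
\]

Finally, choose the table given by Lemma~\ref{lem:sim}. Since $\chi\le q$, inequalities \eqref{eq:sim} and \eqref{eq:bench} show that the regret, averaged over the disturbances \eqref{eq:encode}, is at least $\calB(M)-C_2$. The disturbances are independent of the learner's randomness, so some fixed realization gives at least this much. As $M=\Theta(T/\log T)$, the theorem follows.
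\end{proof}

Replacing Proposition~\ref{prop:ddkp} by the sharp bound of order $(M/\log M)^{2/3}$ of \citet{gan} improves the exponent $5/3$ to $4/3$.

\subsection{The Dimension Threshold}

For $r>n$, a blind pair can be detected from two Jacobians. The proof of the next proposition is in Appendix~\ref{app:test}.

\begin{proposition}[First-order test]\label{prop:test}
Let Assumption~\ref{as:stab} hold and $\|\bar w\|<W$. Suppose that $\bar x_1\ne\bar x_2$, and that the matrices $G_i=D_wf(z_i,\bar w)$, $i=1,2$, have rank $n$ and different kernels. Then $\pi_1$ and $\pi_2$ form a blind pair.
\end{proposition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix Lipschitz candidates satisfying Assumption~\ref{as:Z}. For almost every plant, if Assumption~\ref{as:stab} holds, then for every $x_0$:
\begin{enumerate}
\item[(i)] if $r<n-d$, the guarantee of Theorem~\ref{thm:upper} holds and $R_T^*=\Theta(\sqrt T)$;
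\item[(ii)] if $r>n$, the conclusion of Theorem~\ref{thm:lower} holds and $R_T^*=O(T^{2/3})$, so that $R_T^*=\widetilde\Theta(T^{2/3})$.
\end{enumerate}
The constants in the rates for $R_T^*$ may depend on all the fixed data of the problem. When $d=0$, the two cases cover all $r\ne n$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sparse}, we may assume that the plant is sparse. Take $\bar w=0$. Suppose that all the equilibria were equal to one point $\bar x$. The transitions $(\bar x,\pi_i(\bar x),0)$ would then have one vertex and no nonzero label. Inequality \eqref{eq:sparse} would give $n\le d$ if $\bar x\in Z$, and $2n\le n$ otherwise. Both are false, so after relabeling $\bar x_1\ne\bar x_2$.

For (i), Theorem~\ref{thm:upper} is the upper bound. For the lower bound, take $w_t=0$ and $c_t(x,u)=\xi_tL_{c2}\min\{1,\|x-\bar x_1\|\}$, with independent fair signs $\xi_t$. The total costs of the learner and of each candidate have mean zero. The difference between the total costs of $\pi_1$ and $\pi_2$ is a sum of independent signs whose coefficients converge to a nonzero limit. By Khintchine's inequality, its expected absolute value is at least a constant times $\sqrt T$ for large $T$. The average regret is at least half of that value.

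For the lower bound in (ii), condition on the coefficients in Definition~\ref{def:ae} of the monomials that do not involve $w$. They determine $f_\theta(\cdot,\cdot,0)$ and hence the equilibria. Choose a coordinate $s$ in which $\bar x_1$ and $\bar x_2$ differ. Condition further on all coefficients except those of the $2r$ monomials consisting of one coordinate of $w$, either alone or multiplied by coordinate $s$ of $x$. Then
\[
G_i=G_i^0+e^{-\|z_i\|^2}\big(A+(\bar x_i)_sA'\big),\qquad i=1,2,
\]
where the $G_i^0$ are fixed and the $n\times r$ matrices $A,A'$ have a joint density. The map $(A,A')\mapsto(G_1,G_2)$ is an affine bijection, so $(G_1,G_2)$ has a density. Almost surely, both matrices have rank $n$, and the matrix obtained by stacking them has rank $\min\{2n,r\}>n$. Their kernels therefore differ, and Proposition~\ref{prop:test} and Theorem~\ref{thm:lower} apply.

The upper bound in (ii) is the batching argument of \citet{lin} and \citet{li}, which we recall. Use batches of length $b=\max\{\tau,\lceil T^{1/3}\rceil\}$, so that $\|x_t\|\le X$. Define the loss of arm $i$ as the sum of $c_t-c_t(0,0)$ over the batch when $\pi_i$ is run from the current state. It has magnitude $O(b)$. By Assumption~\ref{as:stab}, it differs by $O(1)$ from the same sum along $(x_t^{(i)},u_t^{(i)})$. Over $M$ rounds with losses in $[0,1]$, Exp3 has expected regret at most $\sqrt{2MN\log N}$ against each fixed arm, even if the losses depend on past choices \citep[Theorem~3.1]{bcb}. Thus $R_T=O(\sqrt{bTN\log N}+T/b)=O(T^{2/3})$.
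\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{A fluctuating pole.}
Consider \eqref{eq:scalar} with $\pi_i(x)=-k_ix$, where $k_1\ne k_2$ and $|a-k_i|+W<1$. Both closed loops are contractions. For $\bar w=(0,W/2)$,
\[
\bar x_i=\frac{W}{2(1-a+k_i)},\qquad G_i=\begin{bmatrix}\bar x_i&1\end{bmatrix}.
\]
Proposition~\ref{prop:test} applies, so $R_T^*=\widetilde\Theta(T^{2/3})$, however small the fixed bound $W$ is.

\medskip
The remaining examples have $m=1$, $N=2$, $\pi_1\equiv1$, $\pi_2\equiv-1$, and $W=3$. In particular, $Z$ is empty. A \emph{nearby plant} is one whose difference from the stated plant is sufficiently small in $\|\cdot\|_{C^2}$. The stated plants do not depend on $x$, so all nearby plants are $\frac12$-Lipschitz in $x$ and satisfy Assumption~\ref{as:stab}. Let $e_1$ be the first coordinate vector.

\paragraph{Equal dimensions.}
Let $r=n$. Every plant near $ue_1+w$ is injective in $w$ and has distinct equilibria. Proposition~\ref{prop:nii} and the random-sign argument above give $R_T^*=\Theta(\sqrt T)$. In contrast, consider
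\begin{equation}\label{eq:fold}
f(x,u,w)=\big(20u+(w_1-u)^2,\ w_2,\dots,w_n\big),
\end{equation}
where subscripts denote coordinates. Let $\bar w=0$ and $\Omega=\{\|w\|<3\}$. Condition (B1) holds with a margin for
\[
S_1=[19,37]\times[-4,4]^{n-1},\qquad S_2=[-21,-3]\times[-4,4]^{n-1}.
\]
Under the input $u=\pm1$, the disturbances $0$ and $2ue_1$ have the same image and invertible Jacobians. Under $-u$, their images differ by $8e_1$. This gives (B2), which persists under small perturbations by the inverse function theorem. Hence $R_T^*=\widetilde\Theta(T^{2/3})$ for every plant near \eqref{eq:fold}.

Appending to \eqref{eq:fold} state coordinates that are reset to zero gives the learner no information and preserves the lower bound. Thus ``almost every'' cannot be replaced by ``every'' in Theorem~\ref{thm:main}(i).

\paragraph{Ambiguity at every state.}
Let $n=2$, $r=1$, and
\begin{equation}\label{eq:node}
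f(x,u,w)=\big(20u+(w-u)^2,\ (w-u)^3-(w-u)\big).
\end{equation}
For $u=\pm1$, the equation $f(x,u,w)-f(x,u,w')=0$ has the solution $(w,w')=(0,2u)$, with Jacobian determinant $8u\ne0$. Every nearby plant therefore has, for every $x$, an ambiguous pair near $(0,2u)$. The input $-u$ distinguishes this pair. Thus \eqref{eq:replay} fails at every state, under both candidates, for every nearby plant. Nevertheless, Algorithm~\ref{alg} has regret $O(\sqrt T)$ on almost every one of them.

The algorithm exploits differences between trajectories that become exponentially small. The next proposition, proved in Appendix~\ref{app:noise}, shows that no switching algorithm can avoid depending on very fine information.

\begin{proposition}[An exact model is needed]\label{prop:noise}
Let $f$ be near \eqref{eq:node} and $0<\sigma\le1/2$. Consider $x_{t+1}=f(x_t,u_t,w_t)+\sigma v_t$, where the oblivious adversary also chooses $v_t\in\bbR^2$ with $\|v_t\|\le1$. If
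\[
M:=\left\lfloor\frac{T-2}{\lceil\log_2(T/\sigma)\rceil}\right\rfloor\ge6,
\]
then every switching algorithm has worst-case regret at least $c\,\calB(M)-C$, where $c>0$ and $C$ do not depend on $T$ or $\sigma$. In particular, the regret is at least $T^{2/3-o(1)}$ whenever $\log(1/\sigma)\le T^{o(1)}$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For candidates with a countable agreement set, square-root regret survives the removal of replayability on almost every stable plant with fewer disturbance channels than states. It fails on almost every stable plant with more, and the exponent of batching is then optimal. Three questions remain. We have not treated $n-d\le r<n$ when the candidates agree on a set of positive dimension. We have not classified all plants with $r=n$. Finally, our $T^{2/3}$ lower bound uses nonconvex costs, and we do not know the optimal rate for \eqref{eq:scalar} with quadratic costs.

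\begin{thebibliography}{99}

\bibitem[Bara\'nski et~al.(2020)]{bgs}
K.~Bara\'nski, Y.~Gutman, and A.~\'Spiewak. A probabilistic Takens theorem. \emph{Nonlinearity}, 33, 2020.

\bibitem[Bubeck and Cesa-Bianchi(2012)]{bcb}
S.~Bubeck and N.~Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. \emph{Foundations and Trends in Machine Learning}, 5, 2012.

\bibitem[Cesa-Bianchi et~al.(2026)]{graphs}
N.~Cesa-Bianchi, T.~Cesari, R.~Colomboni, E.~Esposito, F.~Fusco, and T.~Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. arXiv:2606.03851, 2026.

\bibitem[Dekel et~al.(2014)]{ddkp}
O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. In \emph{STOC}, 2014. arXiv:1310.2997.

\bibitem[Gan(2026)]{gan}
C.~Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

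\bibitem[Hunt et~al.(1992)]{hsy}
B.~R. Hunt, T.~Sauer, and J.~A. Yorke. Prevalence: A translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bulletin of the AMS}, 27, 1992.

\bibitem[Li et~al.(2023)]{li}
Y.~Li, J.~A. Preiss, N.~Li, Y.~Lin, A.~Wierman, and J.~S. Shamma. Online switching control with stability and regret guarantees. In \emph{L4DC}, 2023.

\bibitem[Lin et~al.(2023)]{lin}
Y.~Lin, J.~A. Preiss, E.~Anand, Y.~Li, Y.~Yue, and A.~Wierman. Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations. In \emph{NeurIPS}, 2023.

\bibitem[Minasyan et~al.(2021)]{minasyan}
E.~Minasyan, P.~Gradu, M.~Simchowitz, and E.~Hazan. Online control of unknown time-varying dynamical systems. In \emph{NeurIPS}, 2021.

\bibitem[Nakamura et~al.(2026)]{nii}
M.~Nakamura, K.~Ito, and H.~Ishii. Online switching control as learning with experts. arXiv:2611.18352, 2026.

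\bibitem[Sauer et~al.(1991)]{syc}
T.~Sauer, J.~A. Yorke, and M.~Casdagli. Embedology. \emph{Journal of Statistical Physics}, 65, 1991.

\bibitem[Schlisselberg et~al.(2026)]{mdp}
O.~Schlisselberg, T.~Lancewicki, and Y.~Mansour. Online learning in MDPs with partially adversarial transitions and losses. arXiv:2602.09474, 2026.

\bibitem[Sontag(2002)]{sontag}
E.~D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{Journal of Nonlinear Science}, 12, 2002.

\bibitem[Xu(2026)]{xu}
Y.~Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:sparse}}\label{app:sparse}

Suppose that $E$ violates \eqref{eq:sparse}. Number its edges, vertices, and nonzero labels. Its \emph{type} records, for each edge, the numbers of its tail and head, the number of its label or the fact that the label is zero, and a candidate that produces its input. The type also records which vertices lie in $Z$ and, for each of these, a Lipschitz image from Assumption~\ref{as:Z} that contains it. There are countably many types, so it suffices to treat one.

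Let $k=|E|$, and let $D<nk$ be the right side of \eqref{eq:sparse}. The vertices and labels are parametrized by $\xi\in\bbR^D$. The transitions $y_1(\xi),\dots,y_k(\xi)\in\bbR^{n+m+r}$ and their prescribed heads $v_1(\xi),\dots,v_k(\xi)$ are Lipschitz functions of $\xi$. If the type occurs for $f_\theta$, then for some $\xi$ the points $y_j(\xi)$ are distinct and
\begin{equation}\label{eq:type}
f_\theta(y_j(\xi))=v_j(\xi),\qquad j=1,\dots,k.
\end{equation}
Polynomials interpolate arbitrary values at distinct points. Hence there is a set $A$ of $k$ multi-indices for which the matrix $\big(\omega_a\phi_a(y_j(\xi))\big)_{j\le k,\,a\in A}$ is invertible. There are countably many choices of $A$. Fix one, and let $O\subset\bbR^D$ be the open set on which this matrix is invertible.

The event that \eqref{eq:type} has a solution in $O$ is a projection of a $\sigma$-compact set, and so is measurable. Condition on $(\theta_a)_{a\notin A}$. For $\xi\in O$, equation \eqref{eq:type} is equivalent to $(\theta_a)_{a\in A}=\Psi(\xi)$ for a locally Lipschitz map $\Psi:O\to\bbR^{nk}$. Since $D<nk$, the image of $\Psi$ has Lebesgue measure zero. Fubini's theorem shows that the event has probability zero. \qed

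\section{Proof of Lemma~\ref{lem:exposed}}\label{app:exposed}

Let $S$ be the set of exposed vertices at time $L$, and suppose that $s=|S|\ge1$. We assemble a set of timed edges in three parts.

First, choose one incoming edge at every vertex of $\calG$ other than the root. Following these edges backward from $S$ gives a tree whose vertices at time $L$ are exactly $S$. If the tree has $v$ vertices, it has $v-1$ edges.

Second, choose one outgoing edge at every exposed vertex. Choose an ambiguous edge if there is one, and otherwise an edge leading to an exposed vertex. Follow these edges from each member of $S$, stopping after the first ambiguous edge. Let $P\supset S$ be the set of tails used, and let $a\le s$ be the number of ambiguous edges used. This part has $|P|$ edges and at most $|P|+a$ vertices. It shares the $s$ vertices of $S$ with the tree, and no edges.

Third, for each of the $a$ ambiguous edges, add an edge with the same time, tail, input, and head, but with a different label. These $a$ edges are new and distinct. They add no vertices and at most $a$ timed labels.

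The union satisfies
\[
|\calE|=v-1+|P|+a,\qquad|\calV|\le v+|P|+a-s,\qquad|\calL|\le T+s.
\]
By \eqref{eq:timed}, $n(s-1)\le r(T+s)$. Since $n-r\ge1$, we conclude that $s\le n+rT\le2nT$. \qed

\section{Proof of Proposition~\ref{prop:scramble}}\label{app:scramble}

We may assume that $(L,y)$ is a vertex of $\calG$. Let $\calE$ consist of all edges on paths from the root to $(L,y)$. This set does not depend on the learner's random draws. Each of its vertices other than $(L,y)$ has an outgoing edge in $\calE$. If $v_2$ of them have at least two, then $|\calE|\ge|\calV|-1+v_2$. Also $|\calL|=L$. By \eqref{eq:timed},
\[
(n-d)(v_2+|\calV_Z|)\le nv_2+(n-d)|\calV_Z|\le rL+n.
\]
As $r\le n-d-1$, this gives $v_2+|\calV_Z|\le(1-1/n)L+n$.

Call a time $t<L$ \emph{forced} if every vertex of $\calE$ at that time has its state outside $Z$ and has exactly one outgoing edge in $\calE$. There are at least $L/n-n=2B\tau-n$ forced times. Only $B\tau$ times before $L$ lie outside the ranges of the $s_k$. If $m_k$ is the number of forced times in the range of $s_k$, then
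\[
\sum_{k=0}^{B-1}m_k\ge B\tau-n .
\]

Let $A_k$ be the event that the learner's first $k\lambda$ timed transitions all lie in $\calE$. Thus $A_B=\{x_L=y\}$. Given $A_k$, the time $s_k$ is forced with probability at least $m_k/\lambda$. Suppose that it is forced and that the learner has not left $\calE$ by then. The coin chooses between two different inputs, hence between two different edges, and at most one of these lies in $\calE$. It follows that $\bbP[A_{k+1}]\le(1-m_k/(2\lambda))\,\bbP[A_k]$. Therefore
\[
\bbP[x_L=y]\le\exp\Big(-\frac{B\tau-n}{4n\tau}\Big)\le\exp\Big(-\frac{B-n}{4n}\Big)\le\frac1{2nT^2}.
\]
By Lemma~\ref{lem:exposed}, the vertex $(L,x_L)$ is exposed with probability at most $1/T$. When it is not exposed, no continuation contains an ambiguous edge. \qed

\section{Proofs of Lemmas~\ref{lem:sim} and~\ref{lem:probe}}\label{app:reduction}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
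We construct a bandit player that simulates the plant and the control law. The costs and $\bar w$ are known, so only the transitions at probe times require information about the table. In round $k$, the player simulates up to $\zeta_k$ and draws $j$ uniformly from $\{1,2\}$.

If $j=i_k$, it pulls arm $j$, draws $b\in\{0,1\}$ with mean $\ell_k(j)$, and samples the next state from $P_j^b(\zeta_k)$.

If $j\ne i_k$, it writes, with $\chi=\chi(\zeta_k)$,
\[
P_j^b(\zeta_k)=(1-\chi)Q+\chi Q^b,\qquad b=0,1,
\]
where $(1-\chi)Q$ is the common part of the two measures and $Q,Q^0,Q^1$ are probability measures. With probability $1-\chi$, it pulls $i_k$, ignores the feedback, and samples from $Q$. With probability $\chi$, it pulls $j$, draws $b$ with mean $\ell_k(j)$, and samples from $Q^b$.

In both cases, given the past and $j$, the next state has law $(1-\ell_k(j))P_j^0(\zeta_k)+\ell_k(j)P_j^1(\zeta_k)$. For every table, the simulated trajectory thus has exactly the law induced by \eqref{eq:encode}.

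The arm pulled differs from $i_k$ with conditional probability at most $\chi(\zeta_k)$. Relative to the sequence $(i_k)$, each such round adds at most one unit of loss and two switches. The player's expected loss, including switches, is therefore at most the left side of \eqref{eq:sim}. Proposition~\ref{prop:ddkp} supplies the table.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
Fix $i\ne j$ and put $y=h_i(w_j^0)=h_i(w_j^1)$. By the rank condition and the implicit function theorem, there are $C^2$ maps $\varphi^0,\varphi^1$ from a neighborhood of $y$ into $\Omega$ with
\[
\varphi^b(y)=w_j^b,\qquad h_i\circ\varphi^b=\mathrm{id}.
\]
Choose a closed ball $U$ around $y$, inside this neighborhood, so small that $h_j(\varphi^0(U))$ and $h_j(\varphi^1(U))$ are disjoint. Let $Y$ have a $C^1$ density $\mu$ supported in the interior of $U$, and let $\nu_j^b$ be the law of $\varphi^b(Y)$. This gives (a).

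For fixed $b$, put $F_z=f(z,\varphi^b(\cdot))$. We have $F_{z_i}=\mathrm{id}$. Since $f$ is $C^2$, both $F_z-\mathrm{id}$ and $DF_z-I$ are $O(\|z-z_i\|)$, uniformly on $U$, for $z$ near $z_i$. For $z$ sufficiently near $z_i$, the map $F_z$ is therefore injective on the convex set $U$ and has positive Jacobian determinant. The density $\mu_z$ of $F_z(Y)$ vanishes outside $F_z(U)$ and satisfies $\mu_z(F_z(v))\det DF_z(v)=\mu(v)$. Changing variables,
\[
\int(\mu_z-\mu)_+=\int_U\big(\mu(v)-\mu(F_z(v))\det DF_z(v)\big)_+\,dv=O(\|z-z_i\|).
\]
Thus both $P_j^0(z)$ and $P_j^1(z)$ are within $O(\|z-z_i\|)$ of the law of $Y$ in total variation. For small enough $\epsilon_1$, this proves (b) when $\|z-z_i\|<\epsilon_1$. For all other $z$, the right side of (b) is at least one.
\end{proof}

\section{Proof of Proposition~\ref{prop:test}}\label{app:test}

Let $F_i(x)=f(x,\pi_i(x),\bar w)$, and define
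\[
V_i(x)=\sup_{t\ge0}\rho_\delta^{-t}\|F_i^t(x)-\bar x_i\|.
\]
By Assumption~\ref{as:stab}, $V_i$ is finite and $\kappa_\delta$-Lipschitz, and it vanishes at $\bar x_i$. Moreover, $V_i(x)\ge\|x-\bar x_i\|$ and $V_i(F_i(x))\le\rho_\delta V_i(x)$. With $\gamma=\|\bar x_1-\bar x_2\|/3$, the sets $S_i=\{V_i\le\gamma\}$ are disjoint compact neighborhoods of the equilibria. For $x\in S_i$ and $\|w\|\le W$,
\[
V_i(f(x,\pi_i(x),w))\le\rho_\delta\gamma+C\|w-\bar w\|
\]
for some constant $C$. Hence (B1) holds for a sufficiently small open ball $\Omega$ around $\bar w$.

The two kernels are different and have the same dimension. For $i\ne j$, we can therefore choose $v\in\ker G_i\setminus\ker G_j$. Near $\bar w$, the level set $\{w:h_i(w)=h_i(\bar w)\}$ is a manifold with tangent space $\ker G_i$ at $\bar w$. It contains a curve through $\bar w$ with velocity $v$, along which $h_j$ has nonzero derivative at $\bar w$. Take $w_j^0=\bar w$, and let $w_j^1\ne\bar w$ be a sufficiently close point of the curve. Full rank is an open condition, so (B2) holds. \qed

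\section{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

We apply Lemma~\ref{lem:sim} to the plant with disturbance $(w,v)$, nominal value $(0,0)$, and $H=\lceil\log_2(T/\sigma)\rceil$. Let $\iota(x,u)=1$ if $u\ge0$, and $\iota(x,u)=2$ otherwise. For $i\ne j$, let $(w_j^0,w_j^1)$ be the ambiguous pair at $z_i$ found after \eqref{eq:node}, with $w_j^0$ near zero. Under $\nu_j^b$, set $w=w_j^b$ and draw $v$ from a fixed $C^1$ density supported in the unit ball.

Under these disturbances, the first coordinate of $x_{t+1}$ is within $1$ of either $20u_t+1$ or $20u_t+9$. The second case occurs exactly when $t=kH$ is a probe time and the disturbance is drawn from the component $\nu_{i_k}^1$. Let $g$ be a bounded Lipschitz function on $\bbR$ that equals $0$ within distance $1$ of $\{21,-19\}$ and equals $2$ within distance $1$ of $\{29,-11\}$. With $\sat$ denoting truncation to $[-1,1]$, use the time-invariant cost
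\[
c(x,u)=2\,|\sat(e_1^\top x)-\sat(u)|+g(e_1^\top x),
\]
again omitting a fixed scale factor. For $t\ge1$, its first term equals $4\,\bbI[u_t\ne u_{t-1}]$. Let $J$ be the number of switches. Up to the bounded cost at time zero, the learner's expected cost is $\bbE[\sum_k\ell_k(i_k)+4J]$, and that of $\pi_i$ is $\sum_k\ell_k(i)$.

Suppose that there is no switch at the times $(k-1)H+1,\dots,kH$. The state is bounded, and the last $H-1$ transitions before the probe use one controller and the nominal disturbance. Hence $\|\zeta_k-z_{i_k}\|=O(2^{-H})$. For $j\ne i_k$, the measures $P_j^0(\zeta_k)$ and $P_j^1(\zeta_k)$ are then translates of the law of $\sigma v$ by vectors that differ by $O(2^{-H})$. It follows that $\chi(\zeta_k)=O(2^{-H}/\sigma)=O(1/T)$.

At most $J$ of these periods contain a switch, so $\sum_k\chi(\zeta_k)\le J+O(1)$. Also $\sum_{k\ge2}\bbI[i_k\ne i_{k-1}]\le J$. The learner's expected cost is thus at least the left side of \eqref{eq:sim} minus a constant. For the table of Lemma~\ref{lem:sim}, the average regret is at least $\calB(M)-O(1)$, and some fixed realization of the disturbances attains this bound. \qed

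\end{document}
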